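\documentclass[twocolumn,journal,10pt,a4paper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nodes}{\mathsf n}
\newcommand{\tru}{\mathsf S}
\newcommand{\pf}{\pi_{\mathsf f}}
\newcommand{\ps}{\pi_{\mathsf s}}
\newcommand{\avg}{\overline{\Delta}}

\begin{document}

\title{\huge On Age of Information in Slotted ALOHA without\\
Feedback: A Short Proof by Looking Backwards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a slotted ALOHA network without feedback, where identical devices
obtain readings according to Bernoulli processes and send fresh and stale
packets over a collision channel with erasures, using two fixed
probabilities. Munari derived its average age of information (AoI) from a
Markov chain and a signal flow graph. We prove the same formula by going back
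in time to the last delivery, and from there to the reading it carried. Only
the mean of a geometric random variable is needed. The best pair of access
probabilities then follows from the sign of one derivative, both for the exact
model with two or more devices and for its usual exponential approximation.
\end{abstract}

\section{Introduction}

Age of information (AoI) measures how old the newest update held by a receiver
is \cite{Kaul11,Survey}. For slotted ALOHA, its mean \cite{Kaul17} and its
distribution \cite{Fiems24} have both been studied, and backoff rules that
lower it without feedback have recently been analyzed for devices that
generate updates at will \cite{Zhu26}.

When readings instead arrive at random, a device may choose to repeat an old
one. Munari \cite{Munari22} studied policies with one access probability for
fresh packets and another for stale ones. His main result is a closed form for
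the average AoI, together with its minimizer. It shows that, within this
family, repetitions pay off only if the channel erases packets and readings
are rare enough. His proof, the only one we know for the general formula,
follows the receptions that lower the age. It uses a length-biased sampling
argument, the law of the age after such a reception, and a three-state Markov
chain for the time between them. Mason's gain formula gives the generating
function of this time, which is then differentiated twice.

In this note we remove all of these steps. We count every delivery, including
useless duplicates, and scan the slots backwards. The age is then one
geometric wait, followed by a second one if the last delivered packet was
stale. This proves the formula for all parameters with positive throughput.
We then minimize it over the two access probabilities. The argument uses the
convexity of the reciprocal of the success probability, and so it covers both
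the exponential approximation used in \cite{Munari22} and the exact model,
which is mentioned there in a footnote. No result of \cite{Munari22} is
assumed.

The ideas we use have clear precedents. Keeping duplicates is the ``fake
update'' method of Yates \cite{Yates18a}, and appears in slotted form in
\cite[Lemma~1]{Tripathi21}. Ages that split into memoryless waits are known
for line networks \cite{Yates18b,Tripathi21} and for general preemptive
networks \cite{Nasser22}. Tracing information backwards is also a familiar
idea, which underlies the link between age and first passage percolation
\cite{Maranzatto24}. When the two access probabilities are equal, the formula
is essentially that of a single-packet queue under randomized scheduling
\cite{Kadota19}. In those models, a delivery says nothing about the age of the
packet in the buffer. Here it does, and our observation is that a single
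conditional probability accounts for this dependence.

\section{System Model and Preliminaries}

We use the model of \cite{Munari22}. There are $\nodes\ge2$ devices and one
gateway, and slots are the unit intervals between integer times. At the start
of a slot, each device obtains a new time-stamped reading with probability
$\alpha\in(0,1)$. The reading overwrites the only packet in its buffer, and is
called \emph{fresh} in that slot and \emph{stale} afterwards. The device sends
its packet with probability $\pf$ if it is fresh and $\ps$ if it is stale. A
sent packet is erased with probability $\varepsilon\in[0,1)$, and then causes
no interference. If exactly one unerased packet is present, the gateway
decodes it at the end of the slot; otherwise it decodes nothing. All draws are
independent across devices and slots.\footnote{The two boundary cases are
immediate from Proposition~\ref{prop:age}, whose proof also applies to them.
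If $\alpha=1$, no packet is stale and the reactive policy of
Sec.~\ref{sec:opt} is optimal. If $\nodes=1$, then $\omega=\gamma$, and
$\pf=\ps=1$ is optimal.}

Write $\gamma:=1-\varepsilon$. The probability that a device transmits, the
probability that its transmission is decoded, and the throughput are
\begin{align}
 \rho&=\alpha\pf+(1-\alpha)\ps, \label{eq:rho}\\
 \omega&=\gamma(1-\gamma\rho)^{\nodes-1},\qquad
 \tru=\nodes\rho\,\omega. \label{eq:exact}
\end{align}
For large $\nodes$, it is customary to use
\begin{equation}
 \omega\simeq\gamma e^{-\nodes\gamma\rho}, \label{eq:approx}
\end{equation}
where $\nodes\gamma\rho$ is the \emph{channel load}.

Fix one device. A slot contains an \emph{arrival} if the device obtains a
reading, and a \emph{delivery} if its packet is decoded, whether or not the
gateway already had that packet. Both events depend only on the draws made in
that slot. The pairs (arrival, delivery) are therefore i.i.d.\ across slots,
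with
\begin{equation}
\begin{gathered}
 \pr\{\text{arrival}\}=\alpha,\qquad
 \pr\{\text{delivery}\}=\rho\omega,\\
 \pr\{\text{arrival and delivery}\}=\alpha\pf\omega.
\end{gathered}
\label{eq:slot}
\end{equation}

The AoI $\Delta(t)$ is $t$ minus the largest time stamp of the device decoded
up to and including time $t$. We work in steady state, letting the slots
extend to the infinite past. The age grows at unit rate within a slot, so the
\emph{average AoI} is
\begin{equation}
 \avg:=\E\int_0^1\Delta(t)\,\mathrm dt=\frac12+\E[\Delta(0)].
 \label{eq:def}
\end{equation}
If $\tru=0$, nothing is delivered and $\avg=\infty$.

\emph{Notation:} We write $x^+:=\max\{x,0\}$. A geometric random variable of
parameter $p$ is the index of the first success in independent trials with
success probability $p$, and has mean $1/p$. The principal branch $W(x)$ of
the Lambert function is the solution $w\ge-1$ of $we^w=x$, for $x\ge-1/e$.

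\section{Average AoI Analysis}\label{sec:age}

Assume $\tru>0$, and number the slots backwards from time $0$, so that slot
$j\ge1$ starts at time $-j$. Let $D$ be the smallest index of a slot with a
delivery, and $K$ the smallest index $j\ge D$ of a slot with an arrival. The
packet delivered in slot $D$ has time stamp $-K$. A device always sends its
latest reading, so no earlier delivery carried a newer one. Hence
$\Delta(0)=K$.

\emph{Back to the last delivery:} By \eqref{eq:slot}, $D$ is geometric with
mean $1/(\rho\omega)=\nodes/\tru$.

\emph{Back to the reading:} Condition on $D=d$. Slot $d$ is then an ordinary
slot conditioned on a delivery. By \eqref{eq:slot}, it also contains an
arrival with probability $\alpha\pf/\rho$, and in that case $K=D$. Otherwise,
$K-D$ is the wait for an arrival in slots $d+1,d+2,\dots$ These slots are
independent of slots $1,\dots,d$, so the wait is geometric with mean
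$1/\alpha$. Thus
\begin{equation*}
 \E[K]=\frac{\nodes}{\tru}
 +\left(1-\frac{\alpha\pf}{\rho}\right)\frac1\alpha .
\end{equation*}
Inserting this in \eqref{eq:def} proves the formula of
\cite[Eq.~(9)]{Munari22}.

\begin{prop}\label{prop:age}
For all $\pf,\ps\in[0,1]$ with $\tru>0$,
\begin{equation}
 \avg=\frac12+\frac{\nodes}{\tru}+\frac1\alpha-\frac{\pf}{\rho}.
 \label{eq:age}
\end{equation}
\end{prop}

\emph{Remark 1 (Time averages):} Birkhoff's theorem \cite[Ch.~6]{Durrett}
implies that, for an i.i.d.\ sequence $(\xi_k)_{k\in\mathbb Z}$, the averages
of an integrable function $f(\xi_k,\xi_{k-1},\dots)$ over $k=1,\dots,T$
converge almost surely to its mean. The age at an integer time is such a
function of the preceding slots. Hence
$T^{-1}\int_0^T\Delta(t)\,\mathrm dt\to\avg$ almost surely. The same holds for
a system started at time $0$ with any finite ages. Indeed, under the same
draws its age agrees with the stationary one as soon as a reading generated
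from time $0$ on is delivered.

\emph{Remark 2 (Distribution):} The conditional law of $K-D$ found above does
not depend on $d$. So $\Delta(0)$ is distributed as $D+BX$, with $D$, $B$ and
$X$ independent. Here $D$ and $X$ are geometric of parameters $\rho\omega$ and
$\alpha$, and $B$ is Bernoulli with mean $1-\alpha\pf/\rho$.

\section{Minimum AoI for the Three Access Policies}\label{sec:opt}

We now minimize \eqref{eq:age}, with $\omega$ given either by
\eqref{eq:exact} or by \eqref{eq:approx}. Put $m(\rho):=1/\omega$, on the
interval $[0,1/\gamma)$ in the first case and $[0,\infty)$ in the second. Then
$\nodes/\tru=m(\rho)/\rho$ has derivative $-h(\rho)/\rho^2$, where
\begin{equation*}
 h:=m-\rho m'=\frac{1-\nodes\gamma\rho}{\gamma}\cdot
 \begin{cases}
  (1-\gamma\rho)^{-\nodes}&\text{for \eqref{eq:exact}},\\
  e^{\nodes\gamma\rho}&\text{for \eqref{eq:approx}}.
 \end{cases}
\end{equation*}
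In both cases $m''>0$, so $h'=-\rho m''<0$ for $\rho>0$. Thus $h$ decreases
strictly from $h(0)=1/\gamma\ge1$, and vanishes at
\begin{equation*}
 \hat\rho:=1/(\nodes\gamma).
\end{equation*}
In particular, the throughput increases strictly up to $\hat\rho$ and
decreases strictly afterwards.

There is also a unique $\rho^*\in[0,\hat\rho)$ with $h(\rho^*)=1$, and
$\rho^*=0$ if and only if $\varepsilon=0$. For the exact model, this equation
reads
\begin{equation}
 1-\nodes\gamma\rho^*=\gamma(1-\gamma\rho^*)^{\nodes}.
 \label{eq:rootexact}
\end{equation}
Under \eqref{eq:approx}, it reads $we^w=-\gamma/e$ with
$w=\nodes\gamma\rho^*-1\ge-1$, so that
\begin{equation}
 \rho^*=\frac{1+W(-\gamma/e)}{\nodes\gamma}.
 \label{eq:rootapprox}
\end{equation}

\emph{Plain policy:} If $\pf=\ps$, then \eqref{eq:age} gives
$\avg=\nodes/\tru+1/\alpha-1/2$. The best choice is
$\rho=\min\{1,\hat\rho\}$, which maximizes the throughput.

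\emph{Reactive policy:} If $\ps=0$, then $\rho=\alpha\pf$ and
$\avg=\nodes/\tru+1/2$. The best choice is $\rho=\min\{\alpha,\hat\rho\}$.

\emph{Retransmission-based policy:} Now let both probabilities vary. For fixed
$\rho\in(0,1]$ with $\tru>0$, the age \eqref{eq:age} decreases strictly in
$\pf$. By \eqref{eq:rho}, the unique best pair is therefore
\begin{equation}
 \pf=\min\Big\{1,\frac\rho\alpha\Big\},\qquad
 \ps=\frac{(\rho-\alpha)^+}{1-\alpha},
 \label{eq:split}
\end{equation}
and its average age is the continuous function
\begin{equation*}
 F(\rho)=\frac12+\frac{m(\rho)}{\rho}
 +\Big(\frac1\alpha-\frac1\rho\Big)^+ .
\end{equation*}
Its derivative satisfies
\begin{equation*}
 \rho^2F'(\rho)=
 \begin{cases}
  -h(\rho),&\rho<\alpha,\\
  1-h(\rho),&\rho>\alpha.
 \end{cases}
\end{equation*}
So $F'$ has the sign of $\rho-\hat\rho$ to the left of $\alpha$, and the sign
of $\rho-\rho^*$ to its right. Since $\rho^*<\hat\rho$, the function $F$
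decreases strictly up to the point of $[\rho^*,\hat\rho]$ nearest to $\alpha$,
and increases strictly afterwards. The optimal $\rho$ is this point, or $1$ if
the point exceeds $1$. Substituting it in \eqref{eq:split} proves the
following.

\begin{prop}\label{prop:opt}
Let $\nodes\ge2$, $0<\alpha<1$ and $0\le\varepsilon<1$. The unique minimizer
of the average AoI over $(\pf,\ps)\in[0,1]^2$ is
\begin{equation}
 \pf=\min\Big\{1,\frac{1}{\alpha\nodes\gamma}\Big\},\quad
 \ps=\min\Big\{1,\frac{(\rho^*-\alpha)^+}{1-\alpha}\Big\},
 \label{eq:opt}
\end{equation}
where $\rho^*$ is the root of \eqref{eq:rootexact} in $[0,\hat\rho)$. If
\eqref{eq:age} is evaluated with the approximation \eqref{eq:approx}, the same
holds with $\rho^*$ given by \eqref{eq:rootapprox}.
\end{prop}

The second part is the policy of \cite[Eqs.~(12), (13)]{Munari22}. We have
added the cap $\ps\le1$, which can be active only when $\nodes\gamma<1$.

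\section{Discussion and Results}

The three observations of \cite{Munari22} now follow under the assumptions of
Proposition~\ref{prop:opt}, for the exact model as well as for its
approximation. Each compares policies of the form $(\pf,\ps)$.

\emph{Observation 1:} If $\varepsilon=0$, then $\rho^*=0$. The optimum has
$\ps=0$ for every $\alpha$, so stale packets should never be sent.

\emph{Observation 2:} If $\varepsilon>0$, then $\rho^*>0$. As the minimizer is
unique, sending stale packets strictly improves on the best reactive policy if
and only if $\alpha<\rho^*$. The threshold depends only on $\nodes$ and
$\varepsilon$.

\emph{Observation 3:} Let $\nodes\gamma\ge1$ and $\alpha<\rho^*$. The
age-optimal policy operates at $\rho^*<\hat\rho\le1$, so its throughput is
strictly below the attainable maximum.\footnote{Observation~3 of
\cite{Munari22} states that the load $\nodes\gamma\rho^*$ exceeds $1$. It is in
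fact below $1$, as \eqref{eq:rootapprox} shows. The throughput ratio given
there is unaffected.} Under \eqref{eq:approx}, the load is $1+w$ with
$w=W(-\gamma/e)$, and the fraction of the peak throughput $1/e$ that is
retained equals
\begin{equation*}
 (1+w)\,e^{-w}.
\end{equation*}
For $\varepsilon=0.25$, the load is about $0.58$ and the fraction about
$0.88$.

\section{Conclusions}

We gave a short proof of the average AoI formula for slotted ALOHA with
Bernoulli arrivals, erasures, no feedback, and fixed access probabilities for
fresh and stale packets. Apart from the half slot due to linear growth, the
average age is the mean time since the last delivery, plus $1/\alpha$ times
the probability that the delivered packet was stale. The optimal pair of
probabilities sends fresh packets first, and sets the overall access
probability to the point of $[\rho^*,\hat\rho]$ nearest to the arrival rate,
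capped at one.

\end{document}
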